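# When does random utility identify a local average treatment effect?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Goff (2024a) shows that many selection models besides that of Imbens and Angrist (1994) identify the average treatment effect of some subgroup without restricting outcomes, and he lists them by computer for instruments with up to three values. I determine these subgroups for random utility models, with any number of instrument values and any dimension of unobserved heterogeneity. The class includes every model of a binary treatment in which net utilities range over a convex set that allows always-takers and never-takers. With a finite instrument, the identified subgroups follow a parity rule, and each identified effect is an explicit affine combination of Wald ratios for pairs of instrument values that have no defiers. Monotonicity for some pair is therefore necessary as well as sufficient. For every other subgroup, the same data on a binary outcome can come from an effect of at least $1/3$ or from one of at most $-1/3$, and this constant is sharp. With continuous instruments the same holds up to an arbitrarily small perturbation of the data. With three or more treatments that have their own utility errors, monotonicity of the comparison between the two treatments of interest remains necessary.

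## 1 Introduction

The local average treatment effect (LATE) theorem of Imbens and Angrist (1994) says that monotonicity is enough to identify the average effect in a subgroup, however heterogeneous the effects may be. Is monotonicity also needed?

Goff (2024a) shows that, as a matter of logic, it is not. With a finite instrument, a subgroup's effect is identified without restricting outcomes exactly when the subgroup's indicator is a linear combination of counterfactual treatment indicators, for each of the two treatments compared. Searching over all sets of response types, he finds hundreds of identification results with at most three treatments and three instrument values. This leaves two questions. What does the catalog look like for larger instruments, where the search is infeasible? And which of its entries can arise when people maximize utility and differ continuously in their tastes?

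This paper gives the whole catalog for a broad class of random utility models. The leading case is as follows.

**Result (binary treatment, finite instrument).** *Suppose that individuals take treatment at instrument value $z$, written $D_z=1$, when their net utility $u_z$ is positive. Suppose that the selection model restricts $(u_z)_z$ to a convex set that allows always-takers and never-takers. Write $z\succ z'$ if the move from $z'$ to $z$ has compliers and no defiers.*

*Then the average effect of some subgroup is identified without restricting outcomes if and only if $z\succ z'$ for some pair. The indicator of every such subgroup has the form*
$$
c=\sum_{z\in F}\alpha_zD_z=-\sum_{z,z'\in F:\ z\succ z'}\alpha_z\alpha_{z'}\,(D_z-D_{z'}) \tag{1}
$$
*for a set $F$ of instrument values and signs $\alpha_z=\pm1$ that sum to zero.*

The second equality in (1) is the central one. It expresses every identified subgroup through ordinary complier groups. Concavity, additive separability, bounds on random coefficients and other convex restrictions on utility thus identify no LATE beyond combinations of those delivered by the monotonicity relations that they imply.

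Theorem 1 describes exactly which sets $F$ occur. Theorem 2 shows that no other subgroup is close to being identified: in the worst case the data cannot distinguish an effect of $1/3$ from one of $-1/3$. Both theorems allow continuous instruments, for which Theorem 2 is a statement about instability. Theorem 3 carries the necessity of monotonicity over to multivalued treatments.

Like Goff (2024a), I study unweighted averages over subgroups. Positively weighted averages can be identified without any monotone pair, as under the average monotonicity of Frandsen et al. (2023). I show that this requires the positive weights to vary by a factor of at least two, and that a factor of two suffices.

The closest earlier work is of two kinds. Heckman and Pinto (2018), Navjeevan et al. (2023) and Goff (2024a) reduce identification to membership in a linear span or its closure. I solve that condition for an entire class of models. Goff (2024b) solves it under vector monotonicity, obtaining alternating sums along chains of instrument values. In that setting monotonicity is assumed, and his sums are a special case of Theorem 1.

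Several other results are related. Vytlacil (2002) shows that monotonicity is equivalent to a latent index model with one unobservable. Heckman and Vytlacil (2005) propose random coefficients as the benchmark model in which it fails. Gautier and Hoderlein (2015) obtain identification there using a sign restriction, continuous instruments, and support or moment conditions. Sufficiency of a single monotone pair is well known (e.g. Sun and Wüthrich, 2022). Sigstad (2024) gives monotonicity conditions that are necessary for particular estimands to be valid, and Zhu (2021) shows that defiers can prevent learning the sign of the complier effect. The necessity results here range over all subgroups and all estimands.

Section 2 defines the models. Section 3 states the catalog and shows where it stops applying. Section 4 puts it to use, and Section 5 treats multivalued treatments. Longer proofs are in Appendix A.

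## 2 Defining random utility selection models

### 2.1 Setup and notation

Until Section 5 the treatment is binary. The instrument $Z$ has compact metric support $\mathcal Z$, which may be finite. An individual with tastes $v$ in a set $\Omega\subseteq\mathbb R^d$ has potential treatments
$$
D_z(v)=\mathbb 1\{u_z(v)>0\},\qquad u_z(v)=a(z)+x(z)'v,
$$
where $a$ and $x$ are continuous. Let $H_z=\{v\in\mathbb R^d:u_z(v)=0\}$. I call $H_z\cap\Omega$ the *margin* at $z$.

A *population* is a joint distribution of $(Y(0),Y(1),V)$ with integrable outcomes and with $V$ absolutely continuous on $\Omega$. Its density may vanish on parts of $\Omega$. The instrument is independent of $(Y(0),Y(1),V)$, and we observe $Z$, $D=D_Z(V)$ and $Y=Y(D)$. Let $P_z$ be the distribution of $(Y(D_z(V)),D_z(V))$. Under the assumption below, $P_z$ is continuous in $z$, so the data determine it at every $z\in\mathcal Z$.

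A *group* is a measurable function $c:\Omega\to\{0,1\}$ that is not almost everywhere zero. Equalities between functions on $\Omega$ are understood almost everywhere. The target parameter is
$$
\Delta_c=\mathbb E[Y(1)-Y(0)\mid c(V)=1].
$$
Following Goff's notion of outcome-nonrestrictive identification, I call $\Delta_c$ *identified* if it is a function of $(P_z)_z$ across all populations with $P(c(V)=1)>0$.

For continuous instruments a second notion is useful. Measure the distance between two populations' observables by $\sup_z\mathrm{TV}(P_z,P_z')$, where TV is total variation distance. Call $\Delta_c$ *stably identified* if, for each $\delta>0$, it is a uniformly continuous function of the observables across populations with outcomes in $[0,1]$ and $P(c(V)=1)\ge\delta$.

### 2.2 Assumptions on selection

**Assumption RU.**

1. $\Omega$ is open and connected.
2. Every margin is connected.
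3. There are $v^+,v^-\in\Omega$ with $u_z(v^+)>0>u_z(v^-)$ for all $z$.

Part 3 says that the model allows always-takers and never-takers. It implies that each $H_z$ is a hyperplane meeting $\Omega$, and that $D_z=D_{z'}$ whenever $H_z=H_{z'}$. I merge such instrument values, so that the $H_z$ are distinct. The merged set is still compact, since it can be taken to be the image of $z\mapsto(a(z),x(z))/|x(z)|$.

The assumption covers three families of models.

*Convex restrictions on utility.* Parts 1 and 2 hold whenever $\Omega$ is open and convex. If $\mathcal Z$ is finite and the utility profile $(u_z)_z$ is restricted to any convex set, take $\Omega$ to be its relative interior. This includes every system of linear equalities and inequalities on utilities. Examples are LATE monotonicity, partial monotonicity with given directions (Mogstad et al., 2021), concavity and supermodularity.

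*Random coefficients.* Let $u_z=\epsilon+a(z)+\tilde x(z)'\beta$, where $\epsilon\in\mathbb R$ and $\beta$ lies in any connected open set $B$. Each margin is a graph over $B$, and all three parts hold. The set $B$ need not be convex or bounded.

*Nonlinear models with noise.* Let $\mathcal Z$ be finite and $u_z=\epsilon+w_z(\beta)+\xi_z$. Here $\epsilon\in\mathbb R$, the $w_z$ are arbitrary continuous functions on a connected space, and $\xi\in(-\delta,\delta)^{\mathcal Z}$ for any $\delta>0$. The vector $(w_z(\beta)+\xi_z)_z$ ranges over a connected open set, so this is a case of the previous family.

### 2.3 Ordered pairs and pencils

Write $z\succ z'$ if $z\ne z'$ and $D_z\ge D_{z'}$ on $\Omega$. A pair is *ordered* if $z\succ z'$ or $z'\succ z$.

**Lemma 1.** *Under Assumption RU, two distinct instrument values are ordered if and only if their margins are disjoint.*

Now fix a finite set $F\subseteq\mathcal Z$. If distinct $z,z'\in F$ are not ordered, their *pencil* in $F$ is
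$$
L=\{y\in F:\ u_y\text{ is a linear combination of }u_z\text{ and }u_{z'}\}.
$$
Equivalently, $L$ consists of those $y\in F$ for which $H_y$ contains $H_z\cap H_{z'}$. Any two members of $L$ have this same intersection, which meets $\Omega$ by Lemma 1. So no pair within a pencil is ordered, and every pair in $F$ that is not ordered lies in exactly one pencil.

**Definition.** A nonempty finite set $F\subseteq\mathcal Z$ is *admissible* if it has an even number of elements and each of its pencils has an odd number. The associated *parity group* is
$$
c_F=\sum_{z\in F}D_z \bmod 2 .
$$

A parity group consists of the individuals who would take treatment at an odd number of the values in an admissible set. An ordered pair is admissible, and its parity group is the set of compliers.

## 3 A complete catalog of identified treatment effects

### 3.1 Identifying treatment effects through parity groups

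**Theorem 1.** *Under Assumption RU, the following are equivalent for a nonempty finite $F\subseteq\mathcal Z$:*

*(i) $F$ is admissible.*

*(ii) There are signs $\alpha_z\in\{-1,1\}$, $z\in F$, with $\sum_F\alpha_z=0$ and $\sum_F\alpha_zD_z\in\{0,1\}$ on $\Omega$.*

*For any signs as in (ii), both equalities in (1) hold with $c=c_F$.*

Let $m_z=\mathbb E[Y\mid Z=z]$ and $p_z=\mathbb E[D\mid Z=z]$. Multiplying (1) by $Y(1)-Y(0)$ and taking expectations gives
$$
\Delta_{c_F}=\frac{\sum_F\alpha_zm_z}{\sum_F\alpha_zp_z}
=\sum_{z,z'\in F:\ z\succ z'}w_{zz'}\,\frac{m_z-m_{z'}}{p_z-p_{z'}},
\qquad
w_{zz'}=\frac{-\alpha_z\alpha_{z'}(p_z-p_{z'})}{\sum_{y\in F}\alpha_yp_y}. \tag{2}
$$
Pairs with $p_z=p_{z'}$ are omitted. The first ratio is the estimand of Goff (2024a). The second expression writes it in terms of Imbens–Angrist LATEs, with weights that sum to one and may be negative.

An admissible set need not be a chain. Suppose that doses $z=0,1,2$ of an encouragement give utility $\epsilon+\beta z$ with $|\beta|<1$, and that a fourth arm $*$ gives $\epsilon-3$. No two doses are ordered, but they form a pencil of three. The group $D_0-D_1+D_2-D_*$ is therefore a parity group.

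### 3.2 No other group is close to being identified

**Theorem 2.** *Under Assumption RU, let $c$ be any group that is not a parity group. For every $\eta>0$ there are two populations, with outcomes in $\{0,1\}$ and the same distribution of $V$, such that*
$$
P(c(V)=1)\ge\tfrac14,\qquad \Delta_c\ge\tfrac13,\qquad \Delta_c'\le-\tfrac13,\qquad \sup_z\mathrm{TV}(P_z,P_z')\le\eta .
$$
*If $\mathcal Z$ is finite, this holds with $\eta=0$.*

With a common distribution of $Z$, samples of size $n$ from the two populations are within $n\eta$ in total variation. So at every sample size, the worst-case power of a test of $\Delta_c\le-1/3$ against $\Delta_c\ge1/3$ is no greater than its size.

### 3.3 Combining the two theorems

**Corollary 1.** *Under Assumption RU:*

*(a) $\Delta_c$ is stably identified if and only if $c$ is a parity group.*

*(b) Some $\Delta_c$ is stably identified if and only if some pair of instrument values is ordered.*

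*If $\mathcal Z$ is finite, both statements also hold with "identified" in place of "stably identified".*

*Proof.* Part (a) follows from the first ratio in (2) and from Theorem 2. For (b), an ordered pair is admissible. Conversely, a parity group is not identically zero, so the last sum in (1) is not empty. ∎

Equation (1) also shows that every member of such a group is a complier for some ordered pair. Restrictions on utility never extend these effects to anyone else.

### 3.4 Examples to which the converse does not apply

Each of the following models identifies a LATE although no pair is ordered.

*No always-takers.* Let $\Omega$ be the convex set of $(a_1,a_2,a_3)$ with sum one and all $a_j>-1$. There are six instrument values, with treatments $\mathbb 1\{a_j<0\}$ and $\mathbb 1\{a_j>1\}$. Put
$$
c=\sum_j\mathbb 1\{a_j<0\}-\sum_j\mathbb 1\{a_j>1\}.
$$
If no $a_j$ is negative, then none exceeds one. If one is negative, then at most one exceeds one. If two are negative, then the third exceeds one. So $c\in\{0,1\}$, and its coefficients sum to zero. The permutations of $(-0.2,0.6,0.6)$ and $(1.2,-0.3,0.1)$ show that no pair is ordered.

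*Nonlinear utilities without noise, or disconnected margins.* Let $u_z=\epsilon+b_z$ for $z=1,\dots,4$, with $b$ on the polygonal path
$$
(4,3,2,1)\to(2,3,4,1)\to(2,1,4,3)\to(4,1,2,3).
$$
Except at the three midpoints, the ranking of the $b_z$ alternates between odd and even $z$, with an odd one on top. Hence $D_1-D_2+D_3-D_4\in\{0,1\}$, although every pair is ranked both ways. The same is true if $\Omega$ consists of all always-takers together with those $(\epsilon,b)$ for which $b$ is near one of the four vertices. That model violates only part 2 of Assumption RU.

*Unstable identification from a continuous instrument.* Let $z=(j,\omega)$, where $j\in\{0,1\}$, $\omega\in\mathbb R^3$ and $1/2\le|\omega|\le1$. Let $u_z=\epsilon+j+\omega'\beta_j$ with $\epsilon\in\mathbb R$, where $r_j=|\beta_j|$ satisfy
$$
|r_0-r_1|<1<r_0+r_1 .
$$
The set of such $(\beta_0,\beta_1)$ is open, and is the product of a convex set of radii with two spheres. So Assumption RU holds. Every difference $u_z-u_{z'}$ changes sign, so no pair is ordered.

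Let $M_j(\rho)$ be the average of $D_{(j,\omega)}$ over the sphere $|\omega|=\rho$. By Archimedes' theorem, $\omega'\beta_j$ is then uniform on $[-\rho r_j,\rho r_j]$. Thus $2\rho M_j(\rho)$ is 2-Lipschitz in $\rho$, and for almost every individual its left derivative at $\rho=1$ is
$$
N_j=\mathbb 1\{\epsilon+j+r_j>0\}+\mathbb 1\{\epsilon+j-r_j>0\}.
$$
Since $1+r_1>r_0>1-r_1>-r_0$, the function $c=N_1-N_0$ is a group. The data determine $\mathbb E[2\rho(M_1-M_0)(Y(1)-Y(0))]$ and $\mathbb E[2\rho(M_1-M_0)]$. By dominated convergence, the ratio of their left derivatives at $\rho=1$ is $\Delta_c$.

So $\eta$ cannot in general be set to zero in Theorem 2. I do not know whether a continuous instrument can identify a LATE without an ordered pair when $\Omega$ is convex and Assumption RU holds.

## 4 Making use of the catalog

### 4.1 Example selection models

*Monotonicity along a partial order.* Suppose that $\mathcal Z$ is finite and that the only restriction is that utility increases along a given partial order. The $u_z$ are then linearly independent, so every pencil has two elements. The admissible sets are exactly the chains of even length. For vector monotonicity, this recovers the characterization in Goff (2024b) of the groups defined by response type alone.

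*The benchmark random coefficient model.* Let $z=(z_1,z_{-1})$ and $u_z=\epsilon+z_1+\beta'z_{-1}$, with $(\epsilon,\beta)$ unrestricted. Only the first instrument has a known direction.

**Corollary 2.** *In the benchmark model, the stably identified effects are exactly those for finite unions of complier groups that are obtained by varying $z_1$ at one common value of $z_{-1}$.*

*Entries of Goff's catalog.* The models SM.2.3.2 and SM.2.3.6 of Goff (2024a) allow always-takers and never-takers, and require coefficients of absolute value two. By Theorems 1 and 2, neither is the set of response types of any model satisfying Assumption RU.

### 4.2 Weighted averages

Let $\lambda$ be a finite signed measure on $\mathcal Z$ with total mass zero, and let $\psi=\int D_z\,d\lambda(z)$. Then
$$
\int m_z\,d\lambda(z)=\mathbb E[\psi(V)(Y(1)-Y(0))].
$$
If $\psi\ge0$, this yields a positively weighted average of treatment effects.

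**Corollary 3.** *Under Assumption RU, suppose that $\psi$ is not identically zero and takes values in $\{0\}\cup[1,\kappa]$. If $\kappa<2$, then $\mathbb 1\{\psi>0\}$ is a parity group, so some pair is ordered. This fails for $\kappa=2$. Moreover, the constant $1/3$ in Theorem 2 cannot be increased.*

*Proof.* Let $c=\mathbb 1\{\psi>0\}$ and $\delta=(\kappa-1)/(\kappa+1)$. After multiplying $\lambda$ by $2/(\kappa+1)$, we have $|\psi-c|\le\delta c$. Consider two populations with binary outcomes, the same distribution of $V$, $P(c(V)=1)\ge1/4$, and observables within $\eta$. They satisfy
$$
|\Delta_c-\Delta'_c|\le2\delta+4\eta\,|\lambda|(\mathcal Z). \tag{3}
$$
If $\kappa<2$, this is below $2/3$ for small $\eta$. By Theorem 2, $c$ must be a parity group.

Now take four instrument values with utilities
$$
\epsilon+\beta_1,\qquad \epsilon-\beta_1,\qquad \epsilon-1+\beta_2,\qquad \epsilon-1-\beta_2,
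$$
where $\epsilon\in\mathbb R$ and $|\beta_1|,|\beta_2|<1$. No pair is ordered, so there are no parity groups. But the larger of the first two utilities exceeds the larger of the last two, and likewise for the smaller. Hence $\psi=D_1+D_2-D_3-D_4\in\{0,1,2\}$. For its support $c$, (3) holds with $\delta=1/3$, which proves the last two claims. ∎

### 4.3 Searching for identified effects

Suppose that $\mathcal Z$ is finite and that $\Omega$ is an open polyhedron satisfying Assumption RU. By Lemma 1 and Corollary 1, one linear program per pair of instrument values decides whether any LATE is identified. The response types need not be listed. For unrestricted selection models no comparable method exists unless P = NP.

**Proposition 1.** *Given a list of response types, it is NP-complete to decide whether some subgroup's average effect is identified. This holds even for a binary treatment and lists that include always-takers and never-takers.*

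## 5 Application: three or more treatments

Let $\mathcal Z$ and the set of treatments $\mathcal T$ be finite, with $|\mathcal T|\ge3$. Individuals choose
$$
T(z)=\arg\max_{k\in\mathcal T}U_{zk},\qquad U_{zk}=\epsilon_k+w_{zk}(\beta).
$$
The $w_{zk}$ are affine, and $(\epsilon,\beta)$ lies in an open convex set $\Omega\subseteq\mathbb R^{\mathcal T}\times\mathbb R^m$, which may be bounded. The selection model consists of the response types $T(\cdot)$ that occur on sets of positive measure.

Fix treatments $t\neq t'$. Assume that $\Omega$ contains an individual who strictly prefers $t$ to all other treatments at every $z$, and likewise one for $t'$. The *comparison model* is the binary model with $u_z=U_{zt'}-U_{zt}$. It satisfies Assumption RU.

**Theorem 3.** *Let $c$ be a group defined by response types, and suppose that $\mathbb E[Y(t')-Y(t)\mid c=1]$ is identified. Then $c$ is a parity group of the comparison model. In particular, some change in the instrument reverses the preference between $t$ and $t'$ for some individuals, and does so in one direction only.*

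*If $\Omega$ is closed under increases in $\epsilon_r$ for some third treatment $r$, then no such $c$ exists.*

Membership in an identified group thus cannot depend on the utility of any other treatment. Positive results for unordered treatments, such as those of Kirkeboen et al. (2016), must either limit the support of the errors or leave this class of models. The last statement accords with known negative results for particular models, such as Goff's (2024a) for the model of Kline and Walters (2016), and Kaji's (2026) for multi-arm experiments.

Separate errors for each treatment matter. Consider a cross-randomized design with uptake $D^A(z_A)=\mathbb 1\{\epsilon_A+\beta z_A>0\}$ and $D^B(z_B)=\mathbb 1\{\epsilon_B+\beta z_B>0\}$, where $(\epsilon_A,\epsilon_B,\beta)\in\mathbb R^3$. The four bundles share two errors, and no comparison is monotone. Yet
$$
\{D^A(1)-D^A(0)\}\{D^B(1)-D^B(0)\}\in\{0,1\},
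$$
and up to sign this is the double difference of each of the four treatment indicators. The average interaction effect among double compliers and double defiers together is therefore identified.

## 6 Conclusion

In the random utility models studied here, the catalog of identified LATEs for a binary treatment can be written down for a finite instrument of any size. Its entries are the parity groups, and their effects are combinations of Wald ratios for monotone pairs. Continuous instruments add no other stably identified group. To do without monotonicity, a researcher must accept unequal weights or unstable identification, restrict outcomes, or defend a selection model that violates Assumption RU.

## Appendix A. Proofs

Given a finite family $\mathcal H$ of hyperplanes, call a point *simple* if it lies on exactly one of them. Let $f$ be locally constant off the hyperplanes. Its *jump* at a simple point is its value on the positive side minus its value on the negative side. The positive side of $H_z$ is $\{u_z>0\}$, and other hyperplanes are oriented arbitrarily.

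**Lemma 2.** *Let $O$ be a connected open subset of an affine space, and let $f$ be locally constant on $O\setminus\bigcup\mathcal H$. If its jump is zero at every simple point of $O$, then $f$ is constant.*

*Proof.* The function extends to a locally constant function on $O$ minus the pairwise intersections of the hyperplanes. Removing finitely many affine subspaces of codimension two leaves $O$ connected. ∎

Proposition 1 and Theorem 3 also use the following result (Goff, 2024a, Theorems 1 and 2 and Proposition 1).

**Goff's criterion.** *With $\mathcal Z$ and $\mathcal T$ finite, let $c$ be a nonzero binary function of the response type. Then $\mathbb E[Y(t')-Y(t)\mid c=1]$ is identified if and only if, on the allowed types, $c$ is a linear combination of the indicators $\mathbb 1\{T(z)=t\}$ and also a linear combination of the indicators $\mathbb 1\{T(z)=t'\}$.*

### A.1 Proof of Lemma 1

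If the distinct hyperplanes $H_z$ and $H_{z'}$ meet at a point of $\Omega$, then all four values of $(D_z,D_{z'})$ occur on open sets near it. So the pair is not ordered.

Suppose that the margins are disjoint. Then $u_{z'}$ has a constant sign $\sigma$ on the connected margin at $z$. Let $E=\{v\in\Omega:\sigma u_{z'}(v)\le0\}$. From any point of $E$, follow a path in $\Omega$ to the margin at $z'$, stopping on first arrival. This path stays in $E$. Since that margin is connected, $E$ is connected.

The set $E$ misses $H_z$, so $u_z$ has constant sign on it. It contains $v^-$ if $\sigma=1$ and $v^+$ if $\sigma=-1$, so this sign is $-\sigma$. If $\sigma=1$, then $u_{z'}\le0$ implies $u_z<0$, and $z'\succ z$. If $\sigma=-1$, then $u_{z'}\ge0$ implies $u_z>0$, and $z\succ z'$. ∎

### A.2 Proof of Theorem 1

Let $\mathcal H=\{H_z:z\in F\}$.

*(i) implies (ii).* Fix $z\in F$. At simple points of its margin, define
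$$
\pi_z=\sum_{y\in F\setminus\{z\}}D_y\bmod 2 .
$$
Within $H_z$, the nonempty sets $H_z\cap H_y$ with $y\ne z$ are hyperplanes. Crossing exactly one of them inside $\Omega$ changes $D_y$ for the members $y\ne z$ of one pencil, and for no other $y$. There is an even number of these. By Lemma 2, applied to the margin, $\pi_z$ is constant.

The jump of $c_F$ is therefore $\alpha_z:=(-1)^{\pi_z}$ at every simple point of that margin. By Lemma 2, applied to $\Omega$, the function $c_F-\sum_F\alpha_zD_z$ is constant. Evaluating at $v^-$ shows that the constant is zero. Evaluating at $v^+$ gives $\sum_F\alpha_z=|F|\bmod2=0$. Since $c_F$ has nonzero jumps, it is not identically zero.

*(ii) implies (i) and equation (1).* For $L\subseteq F$, put
$$
f_L=\sum_{z\in L}\alpha_zD_z,\qquad s_L=\sum_{z\in L}\alpha_z .
$$
Since $s_F=0$, the size of $F$ is even. Since $f_F$ is binary and congruent to $\sum_FD_z$ modulo two, $f_F=c_F$. Using $D_z^2=D_z$,
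$$
f_L(f_L-s_L)=-\sum_{\{z,z'\}\subseteq L}\alpha_z\alpha_{z'}(D_z-D_{z'})^2 , \tag{4}
$$
where the sum is over two-element subsets. This is the standard identity behind the hypermetric inequalities (Deza and Laurent, 1997). I show that its left side vanishes whenever $L$ is a pencil.

Let $L$ be a pencil, and let $W$ be the common intersection of its hyperplanes. The set $W\cap\Omega$ is nonempty and open in $W$, and no $H_y$ with $y\in F\setminus L$ contains $W$. So there is a point $w\in W\cap\Omega$ on none of those $H_y$.

Regard $f_L$ as a function on all of $\mathbb R^d$, off the hyperplanes of $L$. It has three properties.

- Near $w$ it differs from the binary function $f_F$ by a constant, and it has nonzero jumps. So near $w$ it takes exactly two values, $m$ and $m+1$, for some integer $m$.
- Every $u_y$ with $y\in L$ vanishes at $w$, so $f_L$ is constant along open rays from $w$. Its values on all of $\mathbb R^d$ are therefore $m$ and $m+1$.
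- Reflection through $w$ reverses every $D_y$ with $y\in L$, so $f_L(w+h)+f_L(w-h)=s_L$.

The set $\{m,m+1\}$ is thus symmetric about $s_L/2$, and $s_L=2m+1$. Since $s_L$ is a sum of $|L|$ signs, $|L|$ is odd. This proves (i).

Next, $f_L(v^-)=0$, so the two values of $f_L$ are $0$ and $s_L$. Hence (4) is zero for every pencil. Apply (4) to $F$ itself, where the left side is $c_F^2=c_F$. The pairs that are not ordered are partitioned among the pencils, so together they contribute zero. For $z\succ z'$ we have $(D_z-D_{z'})^2=D_z-D_{z'}$. What remains is (1). ∎

### A.3 Proof of Theorem 2

Write $\mu(f)=\int f\,d\mu$. Call a pair $(\mu,\nu)$ of absolutely continuous probability measures on $\Omega$ *separating* if $\mu(c)-\nu(c)\ge1/2$. Its *discrepancy* is $\sup_z|\mu(D_z)-\nu(D_z)|$.

**Step 1: a separating pair with discrepancy at most $\eta$ yields the conclusion.** Toss a fair coin. On heads, draw $V$ from $\mu$ and set $(Y(1),Y(0))=(1,0)$. On tails, draw $V$ from $\nu$ and set $(Y(1),Y(0))=(0,1)$. For the second population, exchange the two potential outcomes.

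A separating pair has $1/2\le\mu(c)+\nu(c)\le3/2$. Hence $P(c(V)=1)\ge1/4$, and
$$
\Delta_c=-\Delta_c'=\frac{\mu(c)-\nu(c)}{\mu(c)+\nu(c)}\ge\frac13 .
$$
Under $P_z$, the values $(Y,D)=(1,1),(0,1),(0,0),(1,0)$ have probabilities
$$
\tfrac12\mu(D_z),\qquad\tfrac12\nu(D_z),\qquad\tfrac12\{1-\mu(D_z)\},\qquad\tfrac12\{1-\nu(D_z)\}.
$$
Under $P_z'$ the roles of $\mu$ and $\nu$ are exchanged. So $\mathrm{TV}(P_z,P_z')=|\mu(D_z)-\nu(D_z)|$.

**Step 2: the boundary of the group.** Let $\partial c$ be the set of points of $\Omega$ at which every neighborhood meets both $\{c=0\}$ and $\{c=1\}$ in positive measure. Suppose that $\partial c$ is not contained in any finite union of hyperplanes.

For any $N>d$, choose $v_1,\dots,v_N\in\partial c$ in turn, each outside the affine hull of every set of at most $d$ earlier points. Any $d+1$ of them are affinely independent, and this property survives small perturbations. So there are balls in $\Omega$ around the $v_j$ such that no hyperplane meets more than $d$ of them.

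Let $\mu$ be the average, over these balls, of the uniform distribution on the part of the ball where $c=1$. Define $\nu$ in the same way using $c=0$. This pair is separating. Each $D_z$ is constant on all but at most $d$ balls, so the discrepancy is at most $d/N$. If $\mathcal Z$ is finite, use instead a single ball, centered in $\partial c$, that misses every $H_z$. The discrepancy is then zero. In either case Step 1 applies.

We may therefore assume that $\partial c$ is covered by a finite family $\mathcal H$ of hyperplanes. If $\mathcal Z$ is finite, include every $H_z$ in $\mathcal H$. After modification on a null set, $c$ is locally constant on $\Omega\setminus\bigcup\mathcal H$. Write $J(v)\in\{-1,0,1\}$ for its jump at a simple point $v\in\Omega$.

**Step 3: the jumps.** Let $v\in H\cap\Omega$ be simple, and let $n$ be the positive unit normal of $H$. Choose a ball $Q$ in $H$ around $v$, and $r_0>0$, so that the cylinder $Q+(-r_0,r_0)n$ lies in $\Omega$ and meets no other member of $\mathcal H$. For $r<r_0$, let $\mu_{v,r}$ and $\nu_{v,r}$ be uniform on $Q+(0,r)n$ and $Q-(0,r)n$. Then
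$$
\mu_{v,r}(c)-\nu_{v,r}(c)=J(v),\qquad
\lim_{r\downarrow0}\{\mu_{v,r}(D_z)-\nu_{v,r}(D_z)\}=\mathbb 1\{H_z=H\}. \tag{5}
$$
When $H_z\ne H$, the limit follows from dominated convergence, because $H_z\cap Q$ is null in $Q$. If $\mathcal Z$ is finite, the second equality holds for every $r<r_0$ without taking the limit.

Consider two cases.

- Some $H\in\mathcal H$ is not of the form $H_z$ and has a simple point with $J(v)\ne0$. Let $(\mu_r,\nu_r)$ be $(\mu_{v,r},\nu_{v,r})$, reversed if $J(v)=-1$.
- Some $H_z\in\mathcal H$ has simple points with $J(v)>J(v')$. Let $\mu_r=\frac12(\mu_{v,r}+\nu_{v',r})$ and $\nu_r=\frac12(\nu_{v,r}+\mu_{v',r})$.

In both cases (5) shows that the pairs are separating, and that $g_r(z):=\mu_r(D_z)-\nu_r(D_z)$ tends to zero for each $z$. If $\mathcal Z$ is finite, $g_r$ is identically zero and Step 1 applies.

In general each $g_r$ is continuous on $\mathcal Z$, because the measures give no mass to hyperplanes, and $|g_r|\le1$. By dominated convergence, $g_r\to0$ weakly in $C(\mathcal Z)$ along any sequence $r\downarrow0$. Mazur's lemma then gives a finite convex combination of the $g_r$ with supremum norm at most $\eta$. The corresponding mixture of the pairs is still separating, so Step 1 applies.

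**Step 4: the remaining case.** If neither case occurs, $J$ equals a constant $\alpha_z$ on each $H_z\in\mathcal H$ and vanishes on the other members of $\mathcal H$. Let $F$ be the finite set of those $z$ with $\alpha_z\ne0$. By Lemma 2,
$$
c=k+\sum_{z\in F}\alpha_zD_z
$$
for a constant $k$. By compactness of $\mathcal Z$, there is a ball of never-takers around $v^-$, on which $c=k$. There is also a ball of always-takers around $v^+$, on which $c=k+\sum_F\alpha_z$.

If $c$ vanished on both balls, then $k=0$ and $\sum_F\alpha_z=0$. The set $F$ would be nonempty because $c$ is a group, and Theorem 1 would make $c$ a parity group. So $c=1$ on one of the balls. Let $V$ be uniform there, and let the potential outcome that is always observed be a fair coin. Set the other potential outcome to one in one population and to zero in the other. The observables coincide, and the two effects are $1/2$ and $-1/2$. ∎

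### A.4 Proof of Corollary 2

Call a line in instrument space *vertical* if $z_{-1}$ is constant along it. A pair is ordered exactly when it lies on a vertical line. A pencil of $F$ is the intersection of $F$ with a nonvertical line through two of its points.

The nonempty even subsets of a vertical line are admissible, and their parity groups are exactly the unions in the statement. It remains to show that every admissible $F$ lies on a vertical line. It cannot lie on a nonvertical line, since it would then be a pencil of even size.

Suppose that $F$ is not collinear. Consider all pairs consisting of a line through two points of $F$ and a point of $F$ off that line. Kelly's proof of the Sylvester–Gallai theorem (Coxeter, 1948) shows that, in a pair at minimal distance, the line contains exactly two points of $F$.

By (1), $F$ contains an ordered pair $p,p'$. It also contains a point $q$ off their line. Multiply the coordinates $z_{-1}$ by a large constant, which preserves collinearity. The distance from $p'$ to the line $pq$ stays at most $|p-p'|$, while all positive distances to vertical lines grow without bound. So the line in a minimal pair is nonvertical. It gives a pencil of size two, contradicting admissibility. ∎

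### A.5 Proof of Proposition 1

Given a candidate $c$, Goff's criterion can be checked by Gaussian elimination, so the problem is in NP.

For hardness, I reduce from one-in-three satisfiability without negations (Garey and Johnson, 1979, problem LO4). Given triples that cover $\{1,\dots,m\}$, that problem asks for $x\in\{0,1\}^m$ with $x_i+x_j+x_k=1$ on each triple.

Introduce instrument values $j^+$ and $j^-$ for $j=0,\dots,m$. Represent a response type by the set of values at which it takes treatment, and list the following types:

- the empty set, the full set, and each singleton $\{j^+\}$;
- each set $\{j^+,j^-\}$ and its complement;
- for each triple, the set $\{i^+,j^+,k^+,0^-\}$ and its complement.

Always-takers are on the list. So by Goff's criterion, some effect is identified exactly when there is a vector $\alpha$ summing to zero whose sums over the listed sets lie in $\{0,1\}$ and are not all zero. If a set and its complement are both listed, both sums must be zero.

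Writing $x_j=\alpha_{j^+}$, the conditions become
$$
x_j\in\{0,1\},\qquad \alpha_{j^-}=-x_j,\qquad x_i+x_j+x_k=x_0\ \text{ on each triple},
$$
with $x\ne0$. The triples cover all variables, so $x_0=0$ would force $x=0$. A solution therefore exists exactly when the original instance is satisfiable. ∎

### A.6 Proof of Theorem 3

Write $D^{[k]}_z=\mathbb 1\{T(z)=k\}$. By Goff's criterion,
$$
c=\sum_za_zD_z^{[t']}=\sum_zb_zD_z^{[t]} \tag{6}
$$
for some coefficients. Let $\mathcal H$ consist of all hyperplanes $\{U_{zk}=U_{zl}\}$ with $k\ne l$. The $\epsilon$-component of the normal to such a hyperplane is a nonzero multiple of $e_k-e_l$, so the hyperplane determines $\{k,l\}$. Call it *principal* if $\{k,l\}=\{t,t'\}$. The principal hyperplanes are the $H_z$ of the comparison model.

Any other member of $\mathcal H$ omits $t$ or $t'$ from its pair. One of the two sums in (6) then has no jump at its simple points, so neither does $c$. By Lemma 2, $c$ is constant on each cell into which the principal hyperplanes divide $\Omega$.

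Fix a principal hyperplane $H$. At a simple point $v\in H\cap\Omega$, the jump of $c$ is
$$
J(v)=\sum_{z:\,H_z=H}a_z\,\mathbb 1\{U_{zt'}(v)>U_{zr}(v)\text{ for all }r\notin\{t,t'\}\}. \tag{7}
$$
I show that $J$ is constant by applying Lemma 2 within the convex set $H\cap\Omega$. Let $W$ be the intersection of $H$ with another member of $\mathcal H$. Let $w\in W\cap\Omega$ lie only on those members that contain $W$. There are two cases.

- If $H$ is the only principal hyperplane containing $W$, then near $w$ the function $c$ is constant on each side of $H$. So $J$ does not change across $W$.
- If a second principal hyperplane contains $W$, then the normal of every member containing $W$ is a linear combination of two principal normals. All such members are therefore principal. The indicators in (7) are then constant near $w$, and again $J$ does not change.

So $c$ has a constant jump in $\{-1,0,1\}$ across each principal hyperplane. Lemma 2 gives
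$$
c=k+\sum_{z\in F}\alpha_z\mathbb 1\{u_z>0\},
$$
where $\alpha_z=\pm1$ and the $H_z$, $z\in F$, are distinct.

By (6), $c$ vanishes on individuals who always choose $t$, so $k=0$. It also vanishes on those who always choose $t'$, so $\sum_F\alpha_z=0$. Theorem 1 now shows that $c$ is a parity group of the comparison model, and (1) supplies an ordered pair.

Finally, this parity group does not depend on $\epsilon_r$. Suppose that $\Omega$ is closed under increases in $\epsilon_r$. Take a small ball on which $c=1$ and translate it far in that direction. We still have $c=1$ on the translated ball. But everyone in it chooses $r$ at every $z$, so (6) gives $c=0$ there, a contradiction. ∎
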